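# Adaptive Learning Control of Non-affine Nonlinear Systems with a Fixed Budget of Model Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive learning control of a non-affine system, the input is the root of an equation that changes at every instant of every trial. We ask how accurately this root can be computed when the nonlinearity is accessible only through its values and the solver may evaluate it $m$ times per instant. Memory and other arithmetic are not charged. Consider a single-input system of relative degree $\rho$ with input gain bounded away from zero, known signal bounds, and a nonlinearity with $s$ bounded derivatives. We construct a solver whose error in trial $k$ is $O(k^{-\alpha_{m-1}/(\rho+1)})$, where $\alpha_j$ is an $s$-step Fibonacci sequence, and prove that no deterministic solver guarantees a larger exponent. Without disturbances, one solver evaluation per instant gives asymptotically perfect tracking. For $q$ inputs, the solver uses a derivative-free iteration whose order exceeds that of the multivariate secant method when $s\ge3$. Its exponents are again optimal if $s\le2$ or $m\le2q$. In the remaining cases we prove optimality for a single equation when evaluation points have limited precision, and leave a gap when they are exact.

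## I. Introduction

Iterative learning control improves the execution of a finite-time task by reusing data from earlier trials [2]. Its adaptive form (AILC) learns parameters instead of an input signal, so the reference may change between trials [3]. Gao, Shen and Tayebi [1] extended AILC to non-affine systems with high relative degree. Their input is defined implicitly and is computed by a contraction iteration, restarted from zero at each instant. Accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ evaluations of the nonlinearity, and a term proportional to $\varepsilon$ remains in the tracking bound however many trials are run.

A sampling period allows only a fixed number of evaluations of an expensive model. This raises the question of whether the solver can also learn, so that its error vanishes along the trials, and how fast. The previous trial's input is not a useful starting point in general, because the state and the reference may have changed completely.

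Combining stored information with a few online steps is established practice. Examples include real-time iterations [4], explicit approximations followed by online optimization [5], adaptive tabulation [6], learned warm starts [7], and learned control allocation for non-affine systems [8]. We are not aware of matching upper and lower rates for a fixed evaluation budget in this literature.

The closest theory concerns a single equation. For one unknown, interpolatory iterations have generalized Fibonacci orders [9], and the order per evaluation cannot exceed two [10]. For $q$ unknowns, the secant method [11] has order at least the positive root of $\lambda^{q+1}=\lambda^q+1$, provided its points remain in general position [12]. The dependence of the order on these positions is studied in [13], [14]. This is the largest order per evaluation of the whole map that we know of. The methods of [15] charge components separately, which is a different cost model.

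The contributions are as follows.

- We construct a solver with a fixed budget whose error decays polynomially in the trial index. This removes the numerical error floor of [1].
- For single-input systems we determine the optimal exponent for every budget, smoothness and relative degree. A decay rate valid in every trial costs exactly one evaluation, compared with bounding the number of inaccurate trials at a given tolerance.
- For systems of equations we give an iteration of order $\lambda$, where $\sum_{i<s}\lambda^{-\binom{q+i}{i}}=1$. We also prove lower bounds for arbitrary adaptive choices of evaluation points. They match if $q=1$, $s\le2$ or $m\le2q$, and in every case under the precision limit stated in Theorem 3.

Section II formulates the problem and Section III presents the solver. Sections IV and V give the upper and lower bounds. Section VI lists some exponents, and Section VII concludes.

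*Notations:* $\mathcal B(x,r)$ is a closed Euclidean ball. The norm $\|g\|_s$ is the largest of the essential suprema of $\|D^ig\|$, $0\le i\le s$. Positive constants $c,C$ may depend on the dimensions, the horizon, $s$, $m$ and the known bounds. Unless stated otherwise, they do not depend on $k,h,\tau,\varepsilon$.

## II. Problem Formulation

Consider the repetitive system
$$x_k(t+\rho)=\Theta(t)^\top f(X_k(t),u_k(t))+w_k(t),\qquad t=0,\dots,T-\rho, \tag{1}$$
where $x_k(t),u_k(t)\in\mathbb R^q$ and $X_k(t)$ stacks $x_k(t+\rho-1),\dots,x_k(t)$. The matrix $\Theta(t)\in\mathbb R^{p\times q}$ is unknown, and $f:\mathbb R^n\to\mathbb R^p$ with $n=q(\rho+1)$. The case $q=1$ is the system of [1]. Write $\tilde T=T-\rho+1$ and $e_k(t)=x_k(t)-r_k(t)$.

**Assumption 1.** $\Theta(t)$ lies in a known closed Frobenius ball $\Omega$. There is a known $d_0>0$ such that, for all $\Phi\in\Omega$ and all $X,u,u'$,
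$$\|\Phi^\top f(X,u)-\Phi^\top f(X,u')\|\ge d_0\|u-u'\|.$$

**Assumption 2.** For a known integer $s\ge1$ and a known $L$, one has $\|f(0)\|\le L$ and $\|D^if\|\le L$ for $1\le i\le s$. The bound for $i=s$ means that $D^{s-1}f$ is $L$-Lipschitz.

**Assumption 3.** The disturbances, references and initial states $x_k(0),\dots,x_k(\rho-1)$ have known bounds. The reference and initial states of a trial are revealed at its start and are otherwise arbitrary.

We keep the controller structure of [1]. An adaptation law supplies $\hat\Theta_k(t)\in\Omega$. At time $t$, set $x^e_k(j|t)=x_k(j)$ for $j\le\max\{t,\rho-1\}$. For the remaining $j<t+\rho$, set
$$x^e_k(j|t)=\hat\Theta_k(j-\rho)^\top f\big(x^e_k(j-1|t),\dots,x^e_k(j-\rho|t),u_k(j-\rho)\big). \tag{2}$$
These estimates form $X^e_k(t)$. The implicit input $u_k^*(t)$ is the zero of
$$Z(u)=\hat\Theta_k(t)^\top f(X_k^e(t),u)-r_k(t+\rho). \tag{3}$$
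By Assumption 1, $Z$ is injective with closed image. The image is open by invariance of domain, so the zero exists and is unique.

A *solver with budget $m$* is a deterministic algorithm that, at each instant, makes at most $m$ successive *calls* to $f$ at points of its choice and returns $u_k(t)$. It remembers all earlier values and has no other access to $f$. The evaluations in (2) are not charged, nor is the evaluation at $(X_k(t),u_k(t))$ made afterwards by the adaptation law.

*Objective:* Find the fastest guaranteed decay of
$$E_k=\max_t\|u_k(t)-u_k^*(t)\|.$$

**Remark 1.** For $q=s=1$, Assumptions 1 and 2 are the gain and Lipschitz conditions of [1], with known constants. The iteration in [1] also uses $f$ through its values. For $q>1$, Assumption 1 does not require diagonal dominance.

## III. Solver Design

### A. The Exponents

Let $N_i=\binom{q+i}{i}$, the dimension of the space of polynomials of degree at most $i$ in $q$ variables. With $a_j=b_j=0$ for $j<0$, define
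$$a_j=1+\sum_{i=0}^{s-1}a_{j-N_i},\qquad b_j=1+\sum_{i=0}^{s-1}b_{j-1-iq}\qquad(j\ge0), \tag{4}$$
and put
$$\alpha_j=1+(s-1)a_j,\qquad \beta_j=1+(s-1)b_j.$$
Then $a_j\le b_j$, with equality if $q=1$, $s\le2$ or $j\le2q$. For $q=1$, one has $\alpha_j=\alpha_{j-1}+\dots+\alpha_{j-s}$, with $\alpha_j=1$ for $j<0$.

### B. Graded Interpolation

First consider one equation $Z(u)=0$ together with a known approximation $S$ of $Z$. Suppose that on $\mathcal B(0,1)$
$$\|Z-S\|_s\le\tau,\qquad \|Z(0)\|\le\tau,\qquad \|Z(u)\|\ge d_0\|u-u^*\|, \tag{5}$$
where $Z(u^*)=0$.

Fix a periodic sequence of unit vectors $\xi_j$ with the following property. For $1\le i<s$, no nonzero homogeneous form of degree $i$ vanishes at $N_i-N_{i-1}$ consecutive terms. A generic sequence of period $N_{s-1}$ has this property, since it requires only finitely many nonzero polynomials not to vanish.

Let $\delta_j=(K\tau)^{a_j}$ and $\hat u_0=0$. Step $j\ge0$ is:

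1. Evaluate $Z$ at $v_j=\hat u_j+\delta_j\xi_j$.
2. Let $I$ be the largest $i<s$ with $N_i\le j+1$. Interpolate $Z-S$ at the last $N_I$ points by a polynomial $P_j$ of degree at most $I$.
3. Let $\hat u_{j+1}$ minimize $\|S+P_j\|$ on $\mathcal B(\hat u_j,\delta_j)$.

The offsets keep the points in general position and change the error only by a constant factor.

**Proposition 1.** There are $K,\tau_0>0$, depending only on $q,s,d_0$, such that under (5) with $\tau\le\tau_0$ the iteration is well defined and
$$\|\hat u_j-u^*\|\le(K\tau)^{a_j}\qquad\text{for all }j\ge0.$$
This remains true if each $v_j$ is replaced by a known point within distance $\tau^{a_j}$.

*Proof:* See Appendix A.

### C. The Table

By (3), $\|u_k^*(t)\|\le\|Z(0)\|/d_0$. Suppose the applied inputs satisfy $\|u_k(t)\|\le\|u_k^*(t)\|+1$. Induction on $t$ then bounds all signals by a computable constant independent of $k$. Let $\mathcal Q\subset\mathbb R^n$ be a cube containing all resulting points $(X_k^e(t),u_k^*(t))$.

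A *table of mesh $h$* divides $\mathcal Q$ into cubes of side $h$. In each cube it stores the tensor-product interpolant $\pi$ of $f$ at $s^n$ equally spaced nodes. It takes $O(h^{-n})$ calls and serves all instants and all parameter estimates.

To solve (3), choose a cube and a point $u^0$, with $(X_k^e(t),u^0)$ in that cube, to minimize $\|S(u^0)\|$. Here
$$S(u)=\hat\Theta_k(t)^\top\pi(X_k^e(t),u)-r_k(t+\rho).$$
Then apply graded interpolation to $Z(u^0+hv)/h$, with approximation $S(u^0+hv)/h$ and $\tau=Ch^{s-1}$. If $s=1$, return $u^0$.

The complete solver spends one call per instant on filling tables of successively halved mesh. It spends the other $m-1$ calls on (3), using the finest completed table. Until that table is fine enough for the procedure to guarantee error at most one, it returns zero.

## IV. Convergence Analysis

**Theorem 1.** Let Assumptions 1–3 hold and let $m\ge1$. For any adaptation law with estimates in $\Omega$:

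1. The solver of Section III satisfies $E_k\le Ck^{-\alpha_{m-1}/n}$ for all $k\ge1$.
2. For each $\varepsilon\in(0,1]$, there is a solver with budget $m$ for which $E_k>\varepsilon$ in at most $C\varepsilon^{-n/\alpha_m}$ trials.

*Proof:* See Appendix B.

Write $f_k(t)=f(X_k(t),u_k(t))$ and $\varpi_k(t)=x_k(t+\rho)-\hat\Theta_k(t)^\top f_k(t)$.

**Corollary 1.** With the solver of Theorem 1(1),
$$\|e_k(t+\rho)\|\le C\sum_{l=\max\{0,t-\rho+1\}}^{t}\|\varpi_k(l)\|+Ck^{-\alpha_{m-1}/n}. \tag{6}$$
Suppose also that $w_k(t)\equiv0$ and that the gradient law of [1] is used:
$$\hat\Theta_{k+1}(t)=\mathrm{Proj}_\Omega\Big(\hat\Theta_k(t)+\eta\frac{f_k(t)\varpi_k(t)^\top}{1+\|f_k(t)\|^2}\Big),\qquad0<\eta<2.$$
Then $e_k(t+\rho)\to0$ for every $t$ and every $m\ge1$.

*Proof:* See Appendix C.

The rate in Theorem 1 concerns the solver. The first term of (6) depends on the adaptation law, and we claim no rate for it.

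## V. Optimality

For $0<\tau\le1/2$, let $\mathcal Z_\tau$ consist of the maps $Z(u)=u+G(u)$ on $\mathbb R^q$ with $\|G\|_s\le\tau$. An algorithm for this class produces, after $j$ calls, an estimate $\hat u_j$ and the next evaluation point $v_j$.

**Proposition 2.** There is $c_0=c_0(q,s)\in(0,1/10]$ with the following property. Define $\omega_j=1/2$ for $j<0$ and
$$\omega_j=c_0\,2^{-j}\tau\prod_{i=0}^{s-1}\omega_{j-1-iq}\qquad(j\ge0). \tag{7}$$
Any finite or infinite sequence of calls can be answered online, consistently with one $Z\in\mathcal Z_\tau$, so that:

- $G$ is supported in $\mathcal B(0,1)$, and the zero $y$ of $Z$ satisfies $\|y\|\le1/2$;
- $\|v_j-y\|\ge\omega_j$ and $\|\hat u_j-y\|\ge\omega_j$ for every $j$.

*Proof:* See Appendix D.

Comparing (7) with (4) shows that, for each fixed $j$, $\omega_j$ is a constant times $\tau^{b_j}$.

**Theorem 2.** Take $p=q$, $\Omega=\{I\}$, $w_k(t)\equiv0$, $d_0=1/2$ and $L=2$, with initial states and references in $[0,1]^q$. Fix $T\ge\rho$ and any solver with budget $m\ge1$.

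1. For every $\gamma>\beta_{m-1}/n$, there are an admissible $f$ and a sequence of initial states and references such that $\limsup_k k^\gamma E_k=\infty$.
2. For every sufficiently small $\varepsilon$, there are such data with $E_k>\varepsilon$ in at least $c\varepsilon^{-n/\beta_m}$ trials.

*Proof:* See Appendix E.

In this setting the tracking error is $Z(u_k(t))$, so the same lower bounds hold for the tracking error. Theorems 1 and 2 give the following answer.

**Corollary 2.** Suppose $q=1$, $s\le2$ or $m\le2q$. Over systems satisfying Assumptions 1–3, the largest decay exponent that a solver can guarantee is $\alpha_{m-1}/n$. The minimax number of trials with $E_k>\varepsilon$ is of order $\varepsilon^{-n/\alpha_m}$.

**Remark 2.** The two indices differ because a solver that spends all its calls on the current equations learns nothing about other regions. A later reference may enter such a region. Preparing for this costs a call in infinitely many trials, and those trials determine the decay exponent.

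We next state the consequences for a single equation. For $s\ge2$, define $\lambda,\mu>1$ by
$$\sum_{i=0}^{s-1}\lambda^{-N_i}=1,\qquad\sum_{i=0}^{s-1}\mu^{-1-iq}=1.$$

**Theorem 3.** Let $s\ge2$, fix $m$, and let $\tau$ be sufficiently small.

1. The minimax error of deterministic algorithms on $\mathcal Z_\tau$ after $m$ calls lies between $c\tau^{b_m}$ and $C\tau^{a_m}$.
2. Graded interpolation has error at most $\exp(-c\lambda^j)$ after $j$ calls. Every deterministic algorithm has error at least $\exp(-C\mu^j)$, for all $j$, on some $Z\in\mathcal Z_\tau$. Here the constants may depend on $\tau$.
3. Fix $\kappa\in(0,1]$. Suppose the oracle may displace each $v_j$ by at most $\kappa\tau^{a_j}$, and reports the displaced point with its exact value. Then the minimax error after $m$ calls is of order $\tau^{a_m}$, for all $q$, $s$ and $m$. The constants may depend on $\kappa$.

*Proof:* See Appendix F.

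**Remark 3.** For $s=2$, both $\lambda$ and $\mu$ equal the secant order, so no placement of evaluation points improves that order. For $s\ge3$, $\lambda$ is strictly larger. For every $s$, $\mu$ is below the root of $x^{-1}+x^{-q}=1$. When $q\ge2$, this root is the secant order in dimension $q-1$. Thus additional smoothness is worth at most one dimension. When $q=1$, the root is the bound two of [10].

**Remark 4.** The displacement in part 3 is of the order of the error of the $j$-th iterate. It models carrying an iterate to about as many digits as are correct. We do not know whether exact placement can improve on $a_m$ when $q\ge2$, $s\ge3$ and $m>2q$.

## VI. Examples

The following values are computed from (4).

| Case | Sequence | $j=0$ | 1 | 2 | 3 | 4 | 5 | 6 | Order |
|---|---|---|---|---|---|---|---|---|---|
| $q=1,\ s=2$ | $\alpha=\beta$ | 2 | 3 | 5 | 8 | 13 | 21 | 34 | 1.618 |
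| $q=1,\ s=3$ | $\alpha=\beta$ | 3 | 5 | 9 | 17 | 31 | 57 | 105 | 1.839 |
| $q=2,\ s=2$ | $\alpha=\beta$ | 2 | 3 | 4 | 6 | 9 | 13 | 19 | 1.466 |
| $q=2,\ s=3$ | $\alpha$ | 3 | 5 | 7 | 11 | 17 | 25 | 39 | 1.538 |
| $q=2,\ s=3$ | $\beta$ | 3 | 5 | 7 | 11 | 17 | 27 | 43 | 1.570 |

For a single-input system with $\rho=1$ and $s=3$, budgets one, two and three give the optimal exponents $3/2$, $5/2$ and $9/2$. Under the Lipschitz condition alone, the optimal exponent is $1/(\rho+1)$ for every budget.

## VII. Conclusions

An implicit learning controller can achieve perfect asymptotic tracking with a fixed evaluation budget. For single-input systems, generalized Fibonacci numbers give the exact relation between the budget and the decay exponent of the solver error. For several inputs, graded interpolation improves on the secant order when three or more derivatives are available.

The gap in Remark 4 remains open. Our table also grows linearly with the number of trials, and the cost of searching it and minimizing the polynomial models is not counted.

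## Appendix

### A. Proof of Proposition 1

Let $\vartheta\le1/4$ be a small constant, fixed in Lemma 1, and assume $K\tau\le\vartheta$. From (4),
$$\delta_j=K\tau\prod_{i<s}\delta_{j-N_i}\le\vartheta\delta_{j-1},\qquad\delta_j=1\quad(j<0). \tag{8}$$
We prove by induction that $\|\hat u_j-u^*\|\le\vartheta\delta_j/2$. Take $K\ge2/(\vartheta\min\{1,d_0\})$. The case $j=0$ then follows from (5), and every permitted displacement is at most $\vartheta\delta_j/2$.

At step $j$, the induction hypothesis gives
$$v_l=u^*+\delta_l\zeta_l,\qquad\|\zeta_l-\xi_l\|\le\vartheta\qquad(l\le j).$$
For $i\le I$, put $\varrho_i=\delta_{j+1-N_i}$ and $B_i=\mathcal B(u^*,2\varrho_i)$. These balls increase with $i$ and lie in $\mathcal B(0,1)$.

**Lemma 1.** If $\vartheta$ is small enough and a scalar function $g$ with $\|g\|_s<\infty$ on $B_I$ vanishes at the last $N_I$ points, then
$$\sup_{B_i}\|D^ig\|\le C\varrho_i\sup_{B_i}\|D^{i+1}g\|\qquad(0\le i\le I).$$
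Both $\vartheta$ and $C$ depend only on $q,s$.

*Proof of Lemma 1:* For $i=0$, use $g(v_j)=0$. Suppose the claim holds below $i$. Let $Y$ and $M$ be the suprema of $\|D^ig\|$ and $\|D^{i+1}g\|$ on $B_i$. Chaining the earlier inequalities gives
$$\|D^{i'}g(u^*)\|\le C\varrho_{i-1}^{\,i-i'}Y\qquad(i'<i).$$
Consider the $N_i-N_{i-1}$ indices $j+1-N_i\le l\le j-N_{i-1}$. They satisfy $\varrho_{i-1}\le\vartheta\delta_l$ and $\delta_l\le\varrho_i$. Expand $g(v_l)=0$ at $u^*$ and divide by $\delta_l^i$ to obtain
$$|D^ig(u^*)[\zeta_l,\dots,\zeta_l]|\le C\vartheta Y+C\varrho_iM.$$
For small $\vartheta$, the values at these $\zeta_l$ determine a form of degree $i$ with a uniform bound. This follows from the choice and periodicity of the $\xi_l$. Hence
$$Y\le\|D^ig(u^*)\|+2\varrho_iM\le C\vartheta Y+C\varrho_iM.$$
For small $\vartheta$, the first term is absorbed on the left. ∎

By Lemma 1, a polynomial of degree at most $I$ that vanishes at these points is zero. Thus $P_j$ exists and is unique.

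Apply Lemma 1 to the components of $g=Z-S-P_j$. Since $\|D^{I+1}g\|\le\tau$,
$$\sup_{B_0}\|g\|\le C\tau\prod_{i\le I}\delta_{j+1-N_i}=C\delta_{j+1}/K.$$
The equality follows from (8), because the factors with $i>I$ equal one.

The ball $\mathcal B(\hat u_j,\delta_j)$ contains $u^*$ and lies in $B_0$. Minimality of $\hat u_{j+1}$ therefore gives $\|Z(\hat u_{j+1})\|\le2C\delta_{j+1}/K$. Taking $K\ge4C/(\vartheta d_0)$ and $\tau_0=\vartheta/K$ closes the induction. ∎

### B. Proof of Theorem 1

Tensor-product interpolation reproduces polynomials of total degree below $s$. Taylor's formula therefore gives
$$\|D^i(f-\pi)\|\le Ch^{s-i}\qquad(0\le i\le s)$$
within distance $h$ of the cube of $\pi$.

The point $u_k^*(t)$ is a candidate in the choice of $u^0$. Hence $\|S(u^0)\|\le Ch^s$, and so $\|Z(u^0)\|\le Ch^s$. This proves the bound below when $s=1$ or $j=0$. Otherwise, the rescaled equation satisfies (5) with $\tau=Ch^{s-1}$. For small $h$, Proposition 1 bounds the error after $j$ calls by
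$$h(KCh^{s-1})^{a_j}\le C_jh^{\alpha_j}.$$

With one table call per instant, the finest completed mesh in trial $k$ is $O(k^{-1/n})$ for large $k$. Taking $j=m-1$ proves part 1. The errors in the finitely many initial trials are bounded and are absorbed in $C$.

For part 2, first fill one table with mesh of order $\varepsilon^{1/\alpha_m}$, applying zero input meanwhile. This takes $O(\varepsilon^{-n/\alpha_m})$ trials. Afterwards use all $m$ calls on (3). ∎

### C. Proof of Corollary 1

By (2), $x_k(j)-x_k^e(j|t)$ is either zero or the sum of $\varpi_k(j-\rho)$ and a term bounded by a constant times the preceding estimation errors. Thus $\|X_k(t)-X_k^e(t)\|$ is at most a constant times the sum of $\|\varpi_k(l)\|$ over $\max\{0,t-\rho+1\}\le l<t$. Inequality (6) follows from Theorem 1 and
$$e_k(t+\rho)=\varpi_k(t)+\hat\Theta_k(t)^\top\big[f_k(t)-f(X_k^e(t),u_k(t))\big]+Z(u_k(t)).$$

Without disturbances, put $V_k=\|\hat\Theta_k(t)-\Theta(t)\|_F^2$. Since projection is nonexpansive,
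$$V_{k+1}\le V_k-\eta(2-\eta)\frac{\|\varpi_k(t)\|^2}{1+\|f_k(t)\|^2}.$$
The regressors are bounded, so $\varpi_k(t)\to0$. ∎

### D. Proof of Proposition 2

Start with $G_{-1}=0$ and $y_{-1}=0$. On receiving $\hat u_j$ and $v_j$, choose an affine hyperplane $\Pi_j$ containing the points $v_l$ with $\max\{0,j-q+1\}\le l\le j$.

Move from $y_{j-1}$ along a normal to $\Pi_j$, away from $\Pi_j$, by $3\omega_j$ or $9\omega_j$. One of these two points is at least $3\omega_j$ from $\hat u_j$. Call it $y_j$.

Since $\omega_{l+1}\le\omega_l/10$, all moves after step $j$ have total length at most $\omega_j$. Every later $y_l$, and the limit $y$, is therefore at least $2\omega_j$ from both $\Pi_j$ and $\hat u_j$. Likewise, $\|y_l\|\le1/2$ for all $l$.

It remains to make $y_j$ the zero without changing earlier answers. Put $R=\omega_{j-1-(s-1)q}$. Let $\chi$ be a fixed smooth function supported in the open unit ball, with $\chi(0)=1$. Define
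$$g_j(v)=R\,\chi\Big(\frac{v-y_j}{R}\Big)\prod_{i=0}^{s-2}\ell_i(v).$$
Here $\ell_i$ is the signed distance to $\Pi_{j-1-iq}$ if that hyperplane is defined and meets $\mathcal B(y_j,R)$. Otherwise $\ell_i\equiv R$.

On the support, $|\ell_i|\le2R$ and $\|\nabla\ell_i\|\le1$. Hence
$$\|g_j\|_s\le C,\qquad|g_j(y_j)|\ge\prod_{i=0}^{s-1}\omega_{j-1-iq}.$$
The function $g_j$ vanishes at all earlier calls. Those with index at most $j-1-(s-1)q$ lie outside its support. Each remaining call lies on one of the listed hyperplanes, which either supplies a vanishing factor or misses the support.

Set
$$G_j=G_{j-1}-\big(y_j+G_{j-1}(y_j)\big)\frac{g_j}{g_j(y_j)},$$
and answer $v_j+G_j(v_j)$. Since $y_{j-1}$ was the previous zero, $\|y_j+G_{j-1}(y_j)\|\le18\omega_j$. By (7), the increment has norm at most $18Cc_02^{-j}\tau$, which is at most $2^{-j-1}\tau$ for small $c_0$.

Thus $G_j$ converges to a map $G$ with $\|G\|_s\le\tau$ and the stated support. It agrees with every answer, and $y+G(y)=0$. ∎

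### E. Proof of Theorem 2

We hide perturbations in cubes that have not been sampled, a standard device in approximation lower bounds [16].

A *task* is a sequence $r(0),\dots,r(T)\in[0,1]^q$ whose first $\rho$ terms are the initial states. Given a size $h\le1$, its $t$-th *cell* is the closed cube of half-side $h$ centered at
$$(\bar X_t,\bar u_t)=\big(r(t+\rho-1),\dots,r(t);\,r(t+\rho)\big).$$
A *probe* is a call or an operating point $(X_k(t),u_k(t))$. Here $X_k^e=X_k$, so all information about $f$ comes from probes. There are at most $(m+1)\tilde T$ probes per trial.

A task is *fresh* if its cells are disjoint from one another and from all previously chosen cells, and contain no earlier probe. Suppose there are $M$ earlier probes and the earlier cells have sizes $h'\ge h$. A uniformly random task fails to be fresh with probability at most
$$\tilde T\sum_{\text{earlier cells}}(4h')^n+\tilde TM(2h)^n+4\tilde T^2h. \tag{9}$$

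Set $f(X,u)=u$ outside the cells that are used. On each used cell, set
$$f(X,u)=u+h\,\psi\Big(\frac{X-\bar X_t}{h}\Big)G_t\Big(\frac{u-\bar u_t}{h}\Big).$$
The smooth cutoff $\psi$ equals one on the cube of half-side $1/2$ and is supported in the open cube of half-side one.

During the trial, every probe in this cell is passed to a separate copy of Proposition 2 with $\tau=c_1h^{s-1}$. Afterwards $G_t$ is frozen. The supports are disjoint, so for small $c_1$ all derivatives of $f(X,u)-u$ through order $s$ are bounded by $1/2$. Thus $f$ is admissible, even with infinitely many cells.

**Lemma 2.** A trial with a fresh task of size $h$ has $E_k\ge ch^{\beta_m}$. If one of its probes lies outside its cells, then $E_k\ge ch^{\beta_{m-1}}$.

*Proof of Lemma 2:* Both claims hold if $E_k>h/4$. Otherwise every tracking error is at most $h/2$, so $\psi=1$ at each $X_k(t)$. Consequently $u_k^*(t)=\bar u_t+hy_t$, where $y_t$ is the zero associated with $G_t$. Since $\|y_t\|\le1/2$, each operating point lies in its own cell.

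If cell $t$ receives $m_t$ calls, its operating point is preceded there by at most $m_t$ probes. Proposition 2 gives
$$\|u_k(t)-u_k^*(t)\|\ge h\omega_{m_t}.$$
There are at most $m\tilde T$ calls, so some $m_t\le m$. If a call falls outside the cells, some $m_t\le m-1$. Finally, $h\omega_j$ is a constant times $h^{\beta_j}$. ∎

For part 2, use one size $h$ throughout. By (9), fresh tasks exist for $ch^{-n}$ trials when $h$ is small. Choose $h$ to be a sufficiently large multiple of $\varepsilon^{1/\beta_m}$ and apply Lemma 2.

For part 1, choose $\nu$ with $1/n<\nu<\gamma/\beta_{m-1}$ and put $h_k=c_2k^{-\nu}$. Since $\sum_kh_k^n<\infty$, a small $c_2$ makes (9) less than one even if two tasks of size $h_k$ are chosen in every trial.

Proceed in rounds. At the first trial $k_0$ of a round, reserve a fresh task of size $h_{k_0}$ without using it. Then use other fresh tasks of size $h_k$ in trials $k=k_0,k_0+1,\dots$.

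- If a probe falls outside the current trial's cells, end the round after that trial. Lemma 2 gives $E_k\ge ch_k^{\beta_{m-1}}$.
- Otherwise the reserved cells remain unprobed. At the first $k>k_0$ with $h_k^{\beta_{m-1}}\le h_{k_0}^{\beta_m}$, use the reserved task instead and end the round. Then $E_k\ge ch_{k_0}^{\beta_m}\ge ch_k^{\beta_{m-1}}$.

Every round ends, so $E_k\ge ck^{-\nu\beta_{m-1}}$ infinitely often. The solver is deterministic, so the resulting $f$ and tasks, fixed in advance, produce the same run. ∎

### F. Proof of Theorem 3

All upper bounds follow from Proposition 1 with $S(u)=u$ and $d_0=1/2$. For part 2, note that (4) gives $a_j\ge c\lambda^j$.

The lower bounds in parts 1 and 2 follow from Proposition 2. Taking logarithms in (7) gives a linear recurrence with characteristic root $\mu$ and forcing term $O(j+1)$. Since $\sum_j(j+1)\mu^{-j}<\infty$, we obtain $\log(1/\omega_j)=O(\mu^j)$.

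For the lower bound in part 3, we work with the inverse map $Z^{-1}(z)=z+\Gamma(z)$. The zero of $Z$ is $\Gamma(0)$. A call with answer $z$ fixes $\Gamma(z)$, and we call $z$ a *node*. Differentiating $G=-\Gamma\circ Z$ shows that $\|\Gamma\|_s\le c_3\tau$ implies $Z\in\mathcal Z_\tau$, for a small $c_3=c_3(q,s)$.

Given at most $m$ nonzero nodes, let $\mathcal S$ be the set of scalar $C^s$ functions $g$ that vanish at the nodes and satisfy $\|g\|_s\le1$. Let $\mathcal S_i$ consist of those whose derivatives of order below $i$ vanish at zero. Define
$$\sigma_i(z)=\sup_{g\in\mathcal S_i}|g(z)|,\qquad H_i=\sup_{g\in\mathcal S_i,\ \|e\|=1}|\partial_e^ig(0)|\quad(1\le i<s),\qquad H_s=1.$$
Then $0<H_i\le1$, and $\sigma_0\le1$ is 1-Lipschitz.

Call a set $A$ of multi-indices *graded* if it contains all multi-indices of degree below its largest degree. Put $N=N_{s-1}$. For $1\le l\le N$, let
$$\Delta_l=\sup\big|\det\big(\partial^\beta g_\nu(0)\big)_{\beta\in A,\ 1\le\nu\le l}\big|,$$
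where $g_\nu\in\mathcal S$ and $A$ is graded with $l$ elements. For $l>N$, put $\Delta_l=\Delta_N$. Let $i(l)$ be the number of $i\in\{0,\dots,s-1\}$ with $N_i\le l$.

**Lemma 3.** If a node $z\ne0$ with $\sigma_0(z)>0$ is added, the new quantities satisfy
$$\Delta_l'\ge c\,\frac{\sigma_i(z)}{\sigma_0(z)H_i}\,\Delta_{l+1},\qquad i=i(l).$$

*Proof of Lemma 3:* First let $l\le N$. Let $W$ be the supremum of the absolute determinants formed from $l+1$ functions in $\mathcal S$, with rows given by a graded set of size $l$ and by evaluation at $z$.

Pivot on the largest entry of the evaluation row. The other columns become functions that vanish at $z$ and have norm at most two. Hence
$$W\le2^l\sigma_0(z)\Delta_l'. \tag{10}$$
If $l=N$, choosing one column in $\mathcal S_s$ gives $W\ge\sigma_s(z)\Delta_N$. This proves the claim for $l=N$, and hence for all $l\ge N$.

Let $l<N$. Take a graded set $A$ of size $l+1$, whose largest degree is $i$. Take also $g_1,\dots,g_{l+1}\in\mathcal S$ and $g\in\mathcal S_i$. Let $M$ be the matrix with these $l+2$ columns and rows $A\cup\{z\}$. Expansion along the column $g$ gives
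$$|g(z)|\,\big|\det(\partial^\beta g_\nu(0))_{\beta\in A}\big|\le|\det M|+CH_iW.$$
Now expand $\det M$ along a row $\beta$ of degree $i$. The result is $\partial^\beta\tilde g(0)$, where $\tilde g$ is a combination of the columns with coefficients at most $W$ in absolute value. All other rows annihilate $\tilde g$, so $\tilde g\in(l+2)W\mathcal S_i$. Thus $|\det M|\le CH_iW$.

Taking suprema gives $\sigma_i(z)\Delta_{l+1}\le CH_iW$. Combine this with (10). ∎

**Lemma 4.** Every ball $\mathcal B(\bar z,r)$ with $0<r\le1$ contains a point $z\ne0$ such that $\sigma_0(z)>0$ and
$$\sigma_i(z)\ge cH_ir^{i-1}\min\{r,\sigma_0(z)\}\qquad(1\le i\le s).$$

*Proof of Lemma 4:* Let $\theta>0$ be a small constant. Discard the points within $\theta r$ of zero or of a node. They occupy a fraction at most $(m+1)\theta^q$ of the ball. At each remaining point, a bump of radius $\theta r/2$ gives $\sigma_s(z)\ge cr^s$. Such points also satisfy $\|z\|\ge\theta R/3$, where $R=\|\bar z\|+r$.

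Fix $1\le i<s$. Suppose first that $R\ge H_i/4$. Multiplication by $\tanh^i(e^\top\cdot)$, with $e=z/\|z\|$, maps $\mathcal S$ into $C\mathcal S_i$. Therefore
$$\sigma_i(z)\ge c\min\{\|z\|,1\}^i\sigma_0(z)\ge cH_ir^{i-1}\sigma_0(z).$$

Suppose instead that $R<H_i/4$. Choose $g\in\mathcal S_i$ and a unit vector $e$ with $\partial_e^ig(0)\ge H_i/2$. Then $\partial_e^ig\ge H_i/4$ throughout the ball.

On a chord parallel to $e$, let the set $\{|g|\le H_i(\theta r)^i\}$ have length $\ell>0$. It contains $i+1$ points separated by at least $\ell/(2i)$. Their divided difference gives
$$\frac{H_i}{4\,i!}\le(i+1)H_i(\theta r)^i(2i/\ell)^i,$$
so $\ell\le C\theta r$. Discarding this set removes a fraction at most $C\theta$ of the ball. Outside it, $\sigma_i(z)\ge cH_ir^i$.

For small $\theta$, some point survives all these deletions. ∎

We now describe the oracle. Start with $\Gamma=0$ and no nodes. Given the request $v_j$, let $\bar z+\Gamma(\bar z)=v_j$ and put
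$$r=c_4\max\{\tau\sigma_0(\bar z),\ \kappa\tau^{a_j}\},$$
where $c_4\le\min\{1/2,\,c_3/(8m+1)\}$. Choose $z\in\mathcal B(\bar z,r)$ by Lemma 4. Then $\|z+\Gamma(z)-v_j\|\le2r$, and the answer $z$ can be realized in either case:

- If the second term attains the maximum, keep $\Gamma$ and displace the call to $z+\Gamma(z)$.
- Otherwise $\sigma_0(z)\ge\sigma_0(\bar z)/2$. Choose $g\in\mathcal S$ with $g(z)\ge\sigma_0(\bar z)/4$, and add $(v_j-z-\Gamma(z))g/g(z)$ to $\Gamma$. This preserves the earlier answers and has norm at most $8c_4\tau$.

In both cases $\sigma_0(z)\le\sigma_0(\bar z)+r\le Cr/\tau$. Let $\Delta_l^{(j)}$ denote the value after $j$ calls. Lemmas 3 and 4 give
$$\Delta_l^{(j+1)}\ge c\,\tau r^{i(l)-1}\Delta_{l+1}^{(j)}\ge c\,\tau^{1+(i(l)-1)a_j}\Delta_{l+1}^{(j)}.$$
The initial values are positive constants. Iterating yields $\Delta_1^{(m)}\ge c\tau^J$, where
$$J=m+\sum_{l=1}^m\big(i(l)-1\big)a_{m-l}.$$
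Summing $a_j-a_{j-1}=1+\sum_{i=1}^{s-1}a_{j-N_i}$ over $0\le j\le m$ shows that $J=a_m-1$.

Finally, choose $g\in\mathcal S$ with $g(0)\ge\Delta_1^{(m)}/2$ and a unit vector $e$. Both maps $\Gamma\pm c_4\tau g\,e$ have norm at most $c_3\tau$ and agree with all the answers. The corresponding zeros are at least $c\tau^{a_m}$ apart. The algorithm's output is therefore at least half that distance from one of them. ∎
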